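# On the exact rate in the asymptotic Bernstein inequality for martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probability that a locally square integrable martingale reaches a given positive level, with predictable quadratic variation at most 1, is compared with its Brownian counterpart. Suppose the expected sum of the $p$th absolute powers of the jumps is at most $\beta$. As $\beta\to0$, the largest possible excess has exact order $\beta^{2/(p+2)}$ for $2<p<6$, $\beta^{1/4}|\log\beta|^{3/4}$ for $p=6$, and $\beta^{1/(p-2)}$ for $p>6$. The best asymptotic constant is found for $p\ge6$ and for bounded jumps. When the predictable quadratic variation equals 1, the exact worst-case Berry–Esseen rate for the maximum is $\beta^{1/p}$. For conditionally symmetric martingales there is no transition at $p=6$.

*Keywords:* Locally square integrable martingale; Bernstein inequality; Fuk–Nagaev inequality; Reflection principle; Exact rate of convergence

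## 1. Introduction

Exponential inequalities are often applied to martingales with small jumps, and one then wants to know how much the jumps can add to the bound for continuous paths. Let $M$ be a locally square integrable martingale with $M_0=0$, jump process $\Delta M$, predictable and optional quadratic variations $\langle M\rangle$ and $[M]$, and maximum $\bar M_t=\sup_{s\le t}M_s$. Let $\tau$ be a finite stopping time, and write $\Phi$ and $\varphi$ for the standard normal distribution function and density. If $M$ is continuous, a time change and the reflection principle give, for $z,L>0$,

$$P(\bar M_\tau\ge z,\ \langle M\rangle_\tau\le L)\le Q(z,L):=2\bigl(1-\Phi(z/\sqrt L)\bigr)\le e^{-z^2/2L}.\tag{1.1}$$

Freedman (1975) obtained an exponential bound for martingales with bounded jumps. Dzhaparidze and van Zanten (2001) extended it to unbounded jumps. They deduced a Fuk–Nagaev inequality (their Corollary 3.4) and an *asymptotic Bernstein inequality* (their Corollary 3.5): under the Lindeberg condition, the exponential bound in (1.1), doubled to cover both tails, holds in the limit. The refinements of Fan et al. (2017), Rio (2017) and Mollenhauer and Fiedler (2025) also have an exponential leading term, while Bentkus (2004) compares tails with binomial and Poisson tails up to a constant factor.

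By the functional central limit theorem, the best limiting bound for one tail is $Q(z,L)$. We determine how fast it is approached. For $p>2$ put $\beta_p=E\sum_{t\le\tau}|\Delta M_t|^p$ and

$$D_p(z,\beta)=\sup\bigl\{P(\bar M_\tau\ge z,\ \langle M\rangle_\tau\le1)-Q(z,1)\bigr\},$$

the supremum being over all $M$ and $\tau$ with $\beta_p\le\beta$. Define $D_\infty(z,a)$ in the same way under the constraint $|\Delta M|\le a$.

For normalized sums of independent variables, the law of the maximum converges at rate $\beta_3$; see Nagaev (1970) and Arak (1974). For martingales with $\langle M\rangle_\tau=1$, the terminal value converges at rate $\beta_p^{1/(p+1)}$ (Heyde and Brown, 1970; Haeusler, 1988). This exponent is optimal; see the account in Mourrat (2013). Prokhorov distance estimates, as in Coquet et al. (1994) and Courbot (2001), apply to the maximum, but they cannot give a better exponent because they control the terminal value too.

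The maximum in fact converges faster. We prove that for every $z>0$, as $\beta\to0$,

$$D_p(z,\beta)\asymp\rho_p(\beta):=\begin{cases}\beta^{2/(p+2)},&2<p<6,\\ \beta^{1/4}|\log\beta|^{3/4},&p=6,\\ \beta^{1/(p-2)},&6<p<\infty.\end{cases}\tag{1.2}$$

For $p\ge6$ and for bounded jumps, Theorem 4.2 gives the exact asymptotic constant. We also show that the Fuk–Nagaev inequality with Brownian leading term,

$$P(\bar M_\tau\ge z,\ \langle M\rangle_\tau\le L)\le Q(z,L+\varepsilon^2)+C_p\,\varepsilon^{-p}\beta_p\qquad(z,L,\varepsilon>0),\tag{1.3}$$

is valid for a given $p>2$ *if and only if* $p<6$. Deviations below $Q$ obey a different law. When $\langle M\rangle_\tau=1$ their worst-case order is $\beta_p^{1/p}$, which is therefore the exact Berry–Esseen rate for $\bar M_\tau$. With third moments, for instance, the exponent is $1/4$ for the terminal value, $1/3$ for the maximum, and $2/5$ for the Bernstein inequality.

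The optimality statements concern the one-sided maximum. Upper bounds for $\sup_{t\le\tau}|M_t|$ follow by doubling. The asymptotic constant for $p<6$ is not determined here.

Several ingredients come from earlier work. In discrete time and for $p\le4$, inequality (1.3) follows from the Skorokhod embedding argument of Heyde and Brown (1970), so its new range is $4<p<6$. Smoothing by an extra variance $\varepsilon^2$, and building examples by altering the increments near the level and the terminal time, go back to Bolthausen (1982). Green integrals of third derivatives occur in corrected Brownian approximations for random walks; see Keener (2013).

Section 2 prepares the tools, Section 3 contains the inequalities, and Section 4 the examples and best constants. Section 5 shows that for conditionally symmetric martingales (1.3) holds for every $p>2$, also with $[M]$ in place of $\langle M\rangle$.

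## 2. Itô's formula and two barriers

We use the standard theory as in Jacod and Shiryaev (1987). Fix $z,L,\varepsilon>0$. In Sections 2, 3 and 5, constants $C$ do not depend on these three numbers, on $M$ or on $\tau$.

Integrate the indicator of the predictable set $\{t\le\tau,\ \langle M\rangle_t\le L\}$ with respect to $M$. Stop the result at its first entrance time $T$ into $[z,\infty)$, and call the stopped martingale $N$. Then $\langle N\rangle_\infty\le L$ and

$$\{\bar M_\tau>z,\ \langle M\rangle_\tau\le L\}\subset\{T<\infty\}.$$

Lowering $z$ by an arbitrarily small amount affects none of our estimates, so for upper bounds it suffices to consider $P(T<\infty)$. Put

$$X=z-N,\qquad S=L+\varepsilon^2-\langle N\rangle,\qquad Y=X/\sqrt S,\qquad \delta^2=(\Delta X)^2+|\Delta S|.$$

Note that $S\ge\varepsilon^2$, and that $Y_-\ge0$ on $[0,T]$. Let $g_p(x)=\min(x^2,|x|^p)$ and $\Lambda=E\sum_t g_p(\Delta N_t/\varepsilon)$. Then

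$$E\sum g_p(\delta/\varepsilon)\le C\Lambda,\qquad E\sum\delta^p\le C\beta_p,\qquad E\sum H\delta^2\le2E\int H\,d\langle N\rangle\tag{2.1}$$

for predictable $H\ge0$. The last inequality holds because $\langle N\rangle$ compensates $[N]$. The first two follow from Jensen's inequality. Indeed, $\Delta\langle N\rangle_\sigma=E((\Delta N_\sigma)^2\mid\mathcal F_{\sigma-})$ at predictable times $\sigma$, and $g_p(\sqrt v)$ is within a factor $p/2$ of the convex function $\int_0^v\min(1,u^{p/2-1})\,du$.

For a function $U(x,s)$ we write $y=x/\sqrt s$ and $\mathcal HU=U_s-\frac12U_{xx}$. The function $Q$, defined by (1.1) for all real $x$, satisfies $\mathcal HQ=0$ and $Q_s=y\varphi(y)/s$. Call a smooth $U$ on $\mathbb R\times[\varepsilon^2,\infty)$ *regular* if

$$|\partial_x^i\partial_s^jU|\le Cs^{-i/2-j}e^{|y|}\varphi(y),\qquad1\le i+2j\le4.$$

In particular $Q$ is regular. For $\gamma>0$ put

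$$\eta_\gamma(s)=(\varepsilon^2/s)^{\gamma/2},\qquad J_\gamma=E\int\eta_\gamma(S_-)\frac{\varphi(Y_-)}{S_-}\,d\langle N\rangle.$$

The quantity $J_\gamma$ is finite and decreases in $\gamma$. For $k=3,4$ and $p>k$, let

$$q_k=\frac{p-2}{p-k},\qquad\gamma_k=\frac{(k-2)p}{p-k},\qquad\mathcal E_k=\Lambda+\Lambda^{1-1/q_k}J_{\gamma_k}^{1/q_k}.$$

By Young's inequality,

$$\mathcal E_k\le\kappa J_\gamma+C_\kappa\Lambda\qquad\text{for }\kappa>0,\ 0<\gamma\le\gamma_k.\tag{2.2}$$

**Lemma 2.1.** *Let $U$ be regular. With derivatives evaluated at $(X_-,S_-)$, put*

$$R=\Delta U(X,S)-U_x\Delta X-U_s\Delta S-\tfrac12U_{xx}(\Delta X)^2,\qquad R'=\tfrac16U_{xxx}(\Delta X)^3+U_{xs}\Delta X\Delta S.$$

*Then*

$$EU(X_\infty,S_\infty)+E\int\mathcal HU\,d\langle N\rangle=U(z,S_0)+E\sum R.\tag{2.3}$$

*Moreover, $E\sum|R|\le C\mathcal E_3$ if $p>3$, and $E\sum|R-R'1_{\{\delta\le\varepsilon/2\}}|\le C\mathcal E_4$ if $p>4$.*

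**Proof.** The derivatives are bounded and $N$ is square integrable. Hence Itô's formula gives (2.3), once $d[N]$ is replaced by $d\langle N\rangle$ under the expectation.

We always have $|R|\le C\delta^2/\varepsilon^2$. By (2.1), the times with $\delta>\varepsilon/2$ therefore contribute at most $C\Lambda$.

If $\delta\le\varepsilon/2$, the intermediate points in Taylor's formula satisfy $s\ge\frac34S_-$ and $|y|\ge|Y_-|-\frac12$. So $|R|$ and $|R-R'|$ are bounded by $C(\delta/\sqrt{S_-})^k\omega(Y_-)$, with $k=3$ and $k=4$ respectively, where $\omega(y)=e^{2|y|}\varphi(y)$. Now

$$(\delta/\sqrt s)^k\omega=\bigl[(\delta/\varepsilon)^p\bigr]^{1-1/q_k}\bigl[\delta^2s^{-1}\eta_{\gamma_k}(s)\,\omega^{q_k}\bigr]^{1/q_k},$$

and $\omega^{q_k}\le C\varphi$ because $q_k>1$. Hölder's inequality and (2.1) finish the proof. □

The errors involve the occupation integral $J_\gamma$, which is not known in advance. We absorb it with functions for which the same integral appears on the left of (2.3). Put

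$$A(s)=\varepsilon^2+\int_{\varepsilon^2}^s\eta_\gamma(u)\,du,\qquad\chi_0(y)=-y^2e^{-y^2},\qquad\chi_1(y)=e^{-(\gamma+1)y^2},$$

and observe that $\eta_\gamma(s)\le A(s)/s\le1$.

**Lemma 2.2.** *For each $\gamma>0$ there is $K\ge2$ such that the functions*

$$V^i=A(s)Q_s+K^{-1}\eta_\gamma(s)\chi_i(y),\qquad i=0,1,$$

*are regular and satisfy $V^i\ge0$ and $\mathcal HV^i\ge K^{-1}\eta_\gamma(s)\varphi(y)/s$ for $x\ge0$. Furthermore, $|V^0|\le2|y|\varphi(y)$ for all $x$.*

**Proof.** Regularity holds because the $j$th derivatives of $A(s)/s$ and $\eta_\gamma(s)$ are bounded by $Cs^{-j}$. Since $\mathcal HQ_s=0$, for any smooth $\chi$ we have

$$\mathcal H(AQ_s)=\frac{\eta_\gamma}{s}\,y\varphi(y),\qquad\mathcal H(\eta_\gamma\chi)=-\frac{\eta_\gamma}{2s}(\gamma\chi+y\chi'+\chi'').\tag{2.4}$$

For $\chi=\chi_i$, the function $-\frac12(\gamma\chi+y\chi'+\chi'')$ is $O(\varphi(y))$, and its value at zero is at least $1>\varphi(0)$. Adding $Ky\varphi(y)$ with $K$ large makes it at least $\varphi(y)$ on $[0,\infty)$. The remaining claims follow from $|\chi_0(y)|\le2|y|\varphi(y)$. □

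## 3. Locally square integrable martingales

The main inequality is stated with the truncated moment

$$\Lambda_p(\varepsilon)=E\sum_{t\le\tau,\ \langle M\rangle_t\le L}g_p(\Delta M_t/\varepsilon),$$

which is always finite and satisfies $\Lambda\le\Lambda_p(\varepsilon)\le\varepsilon^{-p}\beta_p$. Define

$$r_p(\varepsilon)=\begin{cases}\varepsilon^2,&2<p<6,\\ \varepsilon^2\log(e+L/\varepsilon^2),&p=6,\\ \varepsilon^2(1+L/\varepsilon^2)^{(p-6)/(2p-6)},&p>6.\end{cases}$$

**Theorem 3.1.** *Let $M$ be a locally square integrable martingale, $\tau$ a finite stopping time and $2<p<\infty$. Then for all $z,L,\varepsilon>0$*

$$P(\bar M_\tau\ge z,\ \langle M\rangle_\tau\le L)\le Q\bigl(z,L+r_p(\varepsilon)\bigr)+C_p\Lambda_p(\varepsilon).\tag{3.1}$$

**Proof.** Since $g_p$ decreases in $p$, we may assume $p\ge4$. Let $V$ be regular, nonnegative for $x\ge0$, and such that $|V|\le2|y|\varphi(y)$. For $x\le0$ we have $Q-1\ge2|y|\varphi(y)$. Hence $Q+V\ge1_{\{x\le0\}}$ everywhere, and Lemma 2.1 gives

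$$P(T<\infty)+E\int\mathcal HV\,d\langle N\rangle\le Q(z,S_0)+V(z,S_0)+C\mathcal E_3.\tag{3.2}$$

Take $V=V^0$ with $\gamma=\gamma_3=p/(p-3)$. The second term on the left is at least $J_\gamma/K$. By (2.2), with $A_0=A(S_0)$,

$$P(T<\infty)+J_\gamma/(2K)\le Q(z,S_0)+A_0Q_s(z,S_0)+C\Lambda.\tag{3.3}$$

For $s\ge S_0$ we have $Q_s(z,s)\ge(S_0/s)^{3/2}Q_s(z,S_0)$. Also $2(1-(1+3u)^{-1/2})\ge u$ on $[0,1]$, by concavity. Integrating over $[S_0,S_0+3A_0]$ and taking $u=A_0/S_0$, we obtain

$$Q(z,S_0)+A_0Q_s(z,S_0)\le Q(z,S_0+3A_0)\le Q(z,L+4A_0).$$

Since $\gamma_3>2$ precisely when $p<6$,

$$A_0=\varepsilon^2\Bigl(1+\int_1^{1+L/\varepsilon^2}u^{-\gamma_3/2}\,du\Bigr)\le Cr_p(\varepsilon).$$

Finally replace $\varepsilon$ by $c\varepsilon$, with $c=c(p)$ so small that $4Cr_p(c\varepsilon)\le r_p(\varepsilon)$. This multiplies $\Lambda_p$ by at most $c^{-p}$. □

**Corollary 3.2.** *Inequality (1.3) holds for $2<p<6$. For $2<p<\infty$, $z>0$ and $0<\beta\le\frac12$ we have $D_p(z,\beta)\le C_p\rho_p(\beta)$.*

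**Proof.** The first claim is immediate. For the second, use $Q(z,1+r)\le Q(z,1)+r$. Choose $\varepsilon$ by $\varepsilon^{p+2}=\beta$, $\varepsilon^8=\beta/|\log\beta|$ and $\varepsilon^{p+\gamma_3}=\beta$ in the three respective cases. □

**Remark 3.3.** If $\nu$ is the compensator of the jump measure, then for every $a>0$

$$\Lambda_3(\varepsilon)\le aL\varepsilon^{-3}+\varepsilon^{-2}E\min\bigl(L,\ x^21_{\{|x|>a\}}*\nu_\tau\bigr).$$

Thus $\Lambda_3(\varepsilon)\to0$ under the Lindeberg condition in probability. Applied to $\pm M$, Theorem 3.1 therefore contains the asymptotic Bernstein inequality, with no additional moment assumption.

We turn to deviations in the other direction. Here the overshoot of the level matters.

**Theorem 3.4.** *Under the assumptions of Theorem 3.1,*

$$P(\bar M_\tau<z,\ \langle M\rangle_\tau\ge L)\le1-Q(z,L)+C_p\,\beta_p^{1/p}/\sqrt L.$$

**Proof.** We may assume $L=1$. Let $b\in(0,1]$ satisfy $\beta_p\le b^p$; if there is no such $b$, the claim is trivial. Put $\gamma=p/(p-1)<2$ and $\varepsilon=b^{1/\gamma}$. Then $\varepsilon^{-p}\beta_p\le b$ and $A(S_0)\le Cb$.

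By Jensen's inequality, $\langle M\rangle$ has a jump larger than $\varepsilon^2$ on $[0,\tau]$ with probability at most $b$. Outside that event, the event in the theorem is contained in $B=\{T=\infty,\ S_\infty\le2\varepsilon^2\}$.

Let $U=1-Q+K'V^1$, which is nonnegative for $x\ge0$. For $x\ge0$ and $s\le2\varepsilon^2$ we have $V^1\ge\frac12(y\varphi(y)+\chi_1(y)/K)$. So $U\ge1$ there, if the constant $K'$ is large enough. On $\{T<\infty\}$ we have $|Y_T|\le|\Delta N_T/\varepsilon|\,\eta_\gamma(S_T)^{1/\gamma}$. Regularity and Young's inequality then give

$$U(X_T,S_T)\ge(K'/K)\eta_\gamma(S_T)-C|Y_T|\ge-C'|\Delta N_T/\varepsilon|^p.$$

Consequently $P(B)\le EU(X_\infty,S_\infty)+Cb$.

Apply Lemma 2.1 with the exponent $\max(p,4)$, for which $\Lambda\le b$ and $\gamma\le\gamma_3$. By Lemma 2.2 and (2.2),

$$EU(X_\infty,S_\infty)\le U(z,S_0)+Cb\le1-Q(z,1)+Cb.\qquad\square$$

**Corollary 3.5.** *If $2<p<\infty$ and $P(|\langle M\rangle_\tau-1|>\theta)\le\theta$, then*

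$$\sup_{z>0}|P(\bar M_\tau\ge z)-Q(z,1)|\le C_p(\beta_p^{1/p}+\theta).$$

**Proof.** We may assume $\theta,\beta_p\le\frac12$. Use Corollary 3.2, rescaled to $L=1+\theta$, and Theorem 3.4 with $L=1-\theta$. Note that $\rho_p(\beta)\le C\beta^{1/p}$. □

## 4. Lower bounds and best constants

In this section $z>0$ is fixed, and constants may depend on it. Let $W$ be a standard Brownian motion. The transition density of Brownian motion killed at zero is

$$k_t(x,x')=t^{-1/2}\Bigl[\varphi\Bigl(\frac{x-x'}{\sqrt t}\Bigr)-\varphi\Bigl(\frac{x+x'}{\sqrt t}\Bigr)\Bigr].$$

It satisfies $k_t(z,x)\le Cx$ for $\frac12\le t\le1$, and

$$k_t(z,x)\sim2z\varphi(z)\,x\qquad(x\downarrow0,\ t\to1).\tag{4.1}$$

Two of the rates are attained with a single symmetric jump.

**Theorem 4.1.** *Let $2<p<\infty$. There is $c>0$ such that, for all small $\beta$, each of the following holds for some conditionally symmetric martingale on $[0,1]$ with $\langle M\rangle_1=[M]_1=1$ and $\beta_p\le\beta$:*

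(i) $P(\bar M_1\ge z)\ge Q(z,1)+c\beta^{2/(p+2)}$;

(ii) $P(\bar M_1\ge z)\le Q(z,1)-c\beta^{1/p}$.

**Proof.** (i) For small $a>0$ let $B=\{\bar W_{1-a^2}<z,\ 0.9a\le z-W_{1-a^2}\le a\}$. By (4.1), $P(B)\asymp a^2$. Let $M=W$, except that on $B$ the process stays constant on $[1-a^2,1)$ and makes an independent fair jump $\pm a$ at time 1.

On $B$ the conditional probability of reaching $z$ is now $\frac12$, while for $W$ it is at most $2(1-\Phi(0.9))<\frac38$. The excess is thus at least $P(B)/8$, and $\beta_p=a^pP(B)\asymp a^{p+2}$.

(ii) Let $\sigma$ be the time at which $W$ hits $z-a$. If $\sigma\le\frac12$, add an independent fair jump $\pm2a$ at $\sigma$ and stop the process at time $1-4a^2$. Otherwise let $M=W$.

Given $s=1-\sigma\ge\frac12$, the probability of not reaching $z$ increases by

$$\tfrac12\bigl(1-Q(3a,s-4a^2)\bigr)-\bigl(1-Q(a,s)\bigr)=\varphi(0)a/\sqrt s+O(a^3).$$

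It remains to note that $P(\sigma\le\frac12)\ge Q(z,\frac12)$ and $\beta_p\le(2a)^p$. □

For $p\ge6$ it is more efficient to use many small jumps. They are directed upwards when $y>1$ and downwards when $y<1$, following the sign of

$$\zeta(y)=\tfrac13(y^2-1)\varphi(y)=-\tfrac16s^{3/2}Q_{xxx}.$$

Let $q=(p-2)/(p-3)$, with $q=1$ for $p=\infty$. For continuous $G$ with $|G(y)|\le Ce^{-y}$ put

$$\mu_G(s)=\int_0^\infty G(x/\sqrt s)\,k_{1-s}(z,x)\,dx,$$

$$I_6(G)=2z\varphi(z)\int_0^\infty yG(y)\,dy,\qquad I_p(G)=\int_0^1s^{-3q/2}\mu_G(s)\,ds\quad(6<p\le\infty).$$

We have $|\mu_G(s)|\le Cs$, and $\mu_G(s)/s\to I_6(G)$ as $s\to0$ by (4.1). The integral defining $I_p$ converges because $3q/2<2$ for $p>6$. Set $c_p(z)=I_p(|\zeta|^q)^{1/q}$.

**Theorem 4.2.** *For every $z>0$, as $\beta\to0$ and $a\to0$,*

$$D_6(z,\beta)\sim c_6(z)\,\beta^{1/4}\bigl(\tfrac14|\log\beta|\bigr)^{3/4},$$

$$D_p(z,\beta)\sim c_p(z)\,\beta^{1/(p-2)}\quad(6<p<\infty),\qquad D_\infty(z,a)\sim c_\infty(z)\,a.$$

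*These values are attained asymptotically by martingales with $\langle M\rangle_t=t$.*

**Proof.** *Step 1: construction.* Let $f$ be the product of $\operatorname{sgn}(\zeta)|\zeta|^{q-1}$ and a nonzero continuous cut-off, with values in $[0,1]$ and compact support in $(0,\infty)\setminus\{1\}$. For small $b>0$ put $s_0=b|\log b|$ and

$$h(x,s)=b\,s^{-3(q-1)/2}f(x/\sqrt s),\qquad s_0\le s\le1.$$

Since $q\le\frac43$, we have $|h|\le Cb/\sqrt s$. In particular $|h|/\sqrt s\le Cb/s_0\to0$.

Let $X=z-M$ start at $z$ and have, at time $t=1-s$, the generator

$$\mathcal A_sv(x)=\int_0^1(1-u)\,v''(x-uh(x,s))\,du.$$

This equals $(v(x-h)-v(x)+hv'(x))/h^2$ where $h\ne0$, and $\frac12v''(x)$ elsewhere. Thus $M$ makes compensated jumps of size $h$ at rate $h^{-2}$, as in the structure equations of Émery (1989), and $\langle M\rangle_t=t$.

Such a process exists. With $h$ extended constantly in time, the space–time generator maps $C_c^\infty$ into $C_0$ and obeys the positive maximum principle. Its martingale problem therefore has a càdlàg solution (Ethier and Kurtz, 1986, Theorem 4.5.4), which does not explode since the jumps and the variance rate are bounded.

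For small $b$ we have $|h|\le x/2$ on the support of $h$, so $X$ cannot jump across zero. From the time $X$ hits zero, or from time $1-s_0$ if that is earlier, let $M$ continue as a Brownian motion. In the rest of Steps 1–3, $X$ is stopped at zero.

Let $r\in[s_0,1]$, and let $v$ be smooth with bounded derivatives on $\mathbb R\times[r,1]$, with $\mathcal Hv=0$ and $v(0,s)$ constant. Dynkin's and Taylor's formulas give

$$Ev(X_{1-r},r)-v(z,1)=-\tfrac16E\int_r^1h(X_{1-s},s)\,v_{xxx}(\xi_s,s)\,ds,\tag{4.2}$$

where $|\xi_s-X_{1-s}|\le|h(X_{1-s},s)|$.

*Step 2: the law near the level.* For continuous $G$ with compact support in $(0,\infty)$, put $m_G(r)=EG(X_{1-r}/\sqrt r)$. We claim that

$$\sup_{s_0\le r<1}|m_G(r)-\mu_G(r)|/r\to0\qquad(b\to0).\tag{4.3}$$

First let $G$ be smooth. Let $v$ solve $\mathcal Hv=0$ for $s\ge r$, starting from the odd extension of $G(x/\sqrt r)$. Then $v(z,1)=\mu_G(r)$ and $|v_{xxx}|\le Crs^{-5/2}$. For $s\le2r$ this bound follows by differentiating the initial function. For $s>2r$, use that the initial function has a primitive of $L^1$-norm $O(r)$, and put four derivatives on the heat kernel.

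Let $\Pi=\sup_{s_0\le s<1}s^{-1}P(X_{1-s}/\sqrt s\in\operatorname{supp}f)$, which is finite. By (4.2),

$$|m_G(r)-\mu_G(r)|\le Cr\,\Pi\,b\int_r^1s^{-2}\,ds\le Cr\,\Pi\,b/s_0.$$

Choosing $G\ge1_{\operatorname{supp}f}$ gives $\Pi\le C+C\Pi b/s_0$, so $\Pi$ stays bounded. This proves (4.3) for smooth $G$. Approximation from above and below gives the general case.

*Step 3: the lower bounds.* Put $\ell=|\log b|$ if $p=6$, and $\ell=1$ otherwise. Apply (4.2) with $v=Q$ and $r=s_0$. Since $\zeta$ is Lipschitz and $|h|/\sqrt s\to0$ uniformly, (4.3) yields

$$P(\bar M_1\ge z)-Q(z,1)=b\int_{s_0}^1s^{-3q/2}\bigl(\mu_{f\zeta}(s)+o(1)s\bigr)\,ds\sim b\,\ell\,I_p(f\zeta).$$

For $p<\infty$ we have $(q-1)(p-2)=q$, and so

$$\beta_p=E\int_{s_0}^1|h(X_{1-s},s)|^{p-2}\,ds\sim b^{p-2}\ell\,I_p(|f|^{p-2}).$$

Given $\beta$ and $\kappa\in(0,1)$, choose $b$ so that the last expression equals $(1-\kappa)\beta$. For $p=6$ this gives $\ell\sim\frac14|\log\beta|$. Let $\beta\to0$, then $\kappa\to0$, and then let the cut-off increase to 1. Both $f\zeta$ and $|f|^{p-2}$ increase to $|\zeta|^q$, and the lower bounds follow. For $p=\infty$ take $b=a$.

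*Step 4: an occupation bound.* Let $6\le p<\infty$, and consider arbitrary martingales with $\beta_p\le\beta\to0$. We return to the notation of Section 2, with $L=1$. We may assume $P(T<\infty)\ge Q(z,1)$, as otherwise there is no excess. Then (3.2) gives

$$E\int\mathcal HV\,d\langle N\rangle\le\varepsilon^2+V(z,S_0)+C\mathcal E_3.\tag{4.4}$$

We use this to estimate

$$\Gamma=E\int|\zeta(Y_-)|^qS_-^{-3q/2}\,d\langle N\rangle.$$

Suppose first that $p=6$. Put $\varepsilon=\beta^{1/8}$ and $\ell=\log\varepsilon^{-2}=\frac14|\log\beta|$. Then $\Lambda\le\varepsilon^2$, and $J_2=O(\varepsilon^2\ell)$ by (3.3). Hence $\mathcal E_3=O(\varepsilon^2\ell^{3/4})$ and $\mathcal E_4=O(\varepsilon^2\ell^{1/2})$.

Fix $\lambda>2\int_0^\infty y|\zeta|^{4/3}dy$. Since $|\zeta|^{4/3}=o(y\varphi)$ at infinity, there is a smooth $F\ge|\zeta|^{4/3}$ on $[0,\infty)$ that equals $\lambda y\varphi(y)$ for large $y$ and satisfies $\int_0^\infty yF\,dy=\lambda/2$. Define $w$ by

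$$y^2\varphi(y)w'(y)=2\int_0^yu\bigl(\lambda u\varphi(u)-F(u)\bigr)\,du.$$

Then $w'$ is smooth on $[0,\infty)$ and vanishes for large $y$. Extend $w'$ to a smooth compactly supported function on $\mathbb R$, and choose the additive constant so that $w\ge0$.

With $\gamma=2$ and a small fixed $\theta>0$, the function

$$V=\theta\bigl(\lambda A(s)Q_s+\eta_2(s)\,y\varphi(y)w(y)\bigr)$$

meets the conditions for (3.2). By (2.4), for $y>0$,

$$\mathcal HV=\frac{\theta\varepsilon^2}{s^2}\Bigl(\lambda y\varphi-\frac{(y^2\varphi w')'}{2y}\Bigr)=\frac{\theta\varepsilon^2}{s^2}F(y).$$

Moreover $V(z,S_0)\sim\theta\lambda z\varphi(z)\varepsilon^2\ell$. Inserting this in (4.4) and letting $\lambda$ decrease, we get

$$\limsup\Gamma/\ell\le I_6(|\zeta|^{4/3}).\tag{4.5}$$

Suppose next that $p>6$. Put $b=\beta^{1/(p-2)}$, fix $\gamma\in(\gamma_3,2)$, and let $\varepsilon=b^{1/\gamma}$. Then $\varepsilon^2$ and $\varepsilon^{-p}\beta$ are $o(b)$, and $A(S_0)=O(b)$. Since $S\le2$, we have $J_{\gamma_3}\le C\varepsilon^{\gamma_3}J_\gamma/b$. So (4.4) with $V=V^0$ gives

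$$J_\gamma\le Cb+Cb\,(J_\gamma/b)^{1/q}.$$

Thus $J_\gamma=O(b)$, and $\mathcal E_4=o(b)$ because $\gamma_4>\gamma$. As $3q/2=1+\gamma_3/2$ and $|\zeta|^q\le C\varphi$, the part of $\Gamma$ over $\{S_-\le s_1\}$ is at most $Cs_1^{(\gamma-\gamma_3)/2}$, uniformly in small $\beta$.

On $\{S_-\ge s_1\}$ the integrand of $\Gamma$ is a bounded, uniformly continuous function of $(X_-,S_-)$. Prolong $N$ after $\tau$ by an independent Brownian motion, and change time by the inverse of its predictable quadratic variation. Since $E\sup\delta^p\to0$, the resulting martingales converge weakly to $W$, by the functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). In the new clock the integral extends only over times $t\le1$ at which the maximum is at most $z+\sup\delta$. Letting $\beta\to0$ and then $s_1\to0$, we obtain

$$\limsup\Gamma\le E\int_0^1\Bigl|\zeta\Bigl(\frac{z-W_{1-s}}{\sqrt s}\Bigr)\Bigr|^qs^{-3q/2}1_{\{\bar W_{1-s}\le z\}}\,ds=I_p(|\zeta|^q).\tag{4.6}$$

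*Step 5: the upper bounds.* Apply Lemma 2.1 to $U=Q$, for which

$$R'=\zeta(Y_-)S_-^{-3/2}(\Delta N)^3+Q_{xs}\,\Delta N\,\Delta\langle N\rangle.$$

By (2.1), $E\sum|R'|1_{\{\delta>\varepsilon/2\}}\le C\varepsilon^{-p}\beta$. The sum of the second terms of $R'$ has mean zero, because $\langle N\rangle$ jumps only at predictable times. Hölder's inequality for the first terms now gives

$$P(T<\infty)-Q(z,1)\le\beta^{1/(p-2)}\Gamma^{1/q}+C(\varepsilon^2+\varepsilon^{-p}\beta+\mathcal E_4).$$

In both cases of Step 4 the last term is $o(\rho_p(\beta))$. So (4.5) and (4.6) prove the upper bounds for finite $p$.

If $|\Delta M|\le a$, restricting $M$ to $\{\langle M\rangle\le1\}$ as in Section 2 shows that $D_\infty(z,a)\le D_p(z,a^{p-2})$ for every $p$. Finally, $c_p(z)\to c_\infty(z)$ by dominated convergence. □

**Corollary 4.3.**

(i) *Relation (1.2) holds, and (1.3) fails for every $p\ge6$, whatever the constant.*

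(ii) *For $L=1$ and any $2<p<\infty$, the function $r_p$ in (3.1) cannot be replaced by one that is $o(r_p(\varepsilon))$ as $\varepsilon\to0$.*

(iii) *The order $\beta_p^{1/p}$ in Theorem 3.4 and Corollary 3.5 is exact.*

**Proof.** Relation (1.2) and assertion (iii) follow from Corollary 3.2 and Theorems 4.1 and 4.2. Suppose (ii) were false. Take $\varepsilon$ equal to $u$ times its value in the proof of Corollary 3.2. This gives $\limsup D_p(z,\beta)/\rho_p(\beta)\le Cu^{-p}$ for every $u>1$, contradicting (1.2). The same argument refutes (1.3) for $p\ge6$, since then $\varepsilon^2=o(r_p(\varepsilon))$. □

## 5. Conditionally symmetric martingales

Conditional symmetry means that $\nu$ is invariant under $x\mapsto-x$. Under this condition the exponential bound in (1.1) holds with $[M]$ in place of $\langle M\rangle$; see de la Peña (1999) and Theorem 4.1 of Dzhaparidze and van Zanten (2001). Our Theorem 4.1(i) shows that the bound $Q(z,L)$ can still be exceeded. The last result shows that, within this class, that example has the worst possible order for every $p$.

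**Theorem 5.1.** *Let $M$ be locally square integrable and conditionally symmetric, $\tau$ a finite stopping time, and $2<p<\infty$. Then (1.3) holds, and it also holds with $[M]$ in place of $\langle M\rangle$. In either version, for $L=1$, fixed $z>0$ and $\beta_p\le\beta\to0$, the largest excess over $Q(z,1)$ has exact order $\beta^{2/(p+2)}$.*

**Proof.** It suffices to prove the inequality with $\Lambda$ in place of $\varepsilon^{-p}\beta_p$, so we may assume $p>4$. The martingale $N$ is conditionally symmetric. The term $R'1_{\{\delta\le\varepsilon/2\}}$ is a predictable odd function of $\Delta N$, bounded by $C\delta^2/\varepsilon^2$. Its sum therefore has mean zero, and Lemma 2.1 gives $|E\sum R|\le C\mathcal E_4$.

The proof of Theorem 3.1 now applies with $\gamma=\gamma_4=2p/(p-4)$. Since $\gamma_4>2$ for every $p>4$, we have $A_0\le C\varepsilon^2$, and (1.3) follows.

For the optional version, let $\sigma=\inf\{t:[M]_t>L\}$. Stop $M$ at $\sigma\wedge\tau$, and delete the last jump if it takes $[M]$ above $L$. The deleted process is the integral of

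$$x\,1_{\{t\le\sigma\wedge\tau,\ x^2>L-[M]_{t-}\}}$$

with respect to the jump measure. It has locally integrable variation, and its compensator vanishes by symmetry. After stopping at the level $z$, we obtain a conditionally symmetric martingale $N$ with $[N]_\infty\le L$. On $\{[M]_\tau\le L\}$ it agrees with $M$ up to time $\tau\wedge T$.

Use $S=L+\varepsilon^2-[N]$, so that $\delta^2=2(\Delta N)^2$. Relations (2.1) and (2.3) remain valid, because predictable integrands have the same expected integral against $[N]$ and $\langle N\rangle$. Now $R'$ is a predictable multiple of $(\Delta N)^3$, and the preceding argument applies unchanged.

The last assertion follows by taking $\varepsilon^{p+2}=\beta$ and using Theorem 4.1(i). □
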